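\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}

\title{Privacy-Compatibility Without Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof, with no packing argument, of Kleinberg and
Ligett's characterization of privacy-compatible functions.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} is paid for in accuracy, and for some
tasks no finite privacy parameter makes the price acceptable. Which tasks
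escape this fate? For a Lipschitz function on a bounded metric space,
Kleinberg and Ligett~\cite{KL10} proved that every level of accuracy is
attainable exactly when the completion of the image is compact. Their
route from privacy to compactness passes through packings and then
coverings. We show that both can be skipped, by the following observation.
Given any sequence of inputs, run a private and accurate mechanism on the
first one. With positive probability, its output is an accurate answer for
\emph{infinitely many} inputs in the sequence. The true answers for those
inputs are then close together, which is all that is needed to extract a
Cauchy subsequence.

\section{Definitions}

The setting is that of~\cite{KL10}. Let $f:\X\to\Y$ map a nonempty metric
space $(\X,\rho)$ of databases to a metric space $(\Y,\sigma)$ of answers.
All measures are Borel, and $B(y,r)$ is the closed ball in $\Y$ with center
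$y$ and radius $r$. (Open balls give the same theorem, since its conditions
quantify over all radii.)

\begin{definition}
A \emph{mechanism} $\M$ assigns to each $x\in\X$ a probability measure
$\M_x$ on $\Y$. It achieves \emph{$\eps$-differential privacy} if
\[
\M_x(T)\le e^{\eps\rho(x,z)}\M_z(T)
\qquad\text{for all $x,z\in\X$ and all Borel $T\subseteq\Y$},
\]
and \emph{$(\gamma,\delta)$-utility} if
$\M_x(B(f(x),\gamma))\ge 1-\delta$ for all $x\in\X$.
\end{definition}

\begin{remark}\label{rem:image}
The proof in~\cite{KL10} takes $\Y=f(\X)$. We do not need that reduction,
and mechanisms may answer anywhere in $\Y$. A measure $\mu$ on $f(\X)$ is
regarded as the measure $T\mapsto\mu(T\cap f(\X))$ on $\Y$; this makes sense
even if $f(\X)$ is not a Borel set.
\end{remark}

\begin{definition}
For a measure $\mu$ on $\Y$ and $\beta>0$, the \emph{conventional
exponential mechanism} is
\begin{equation}\label{eq:exp}
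\C^{\mu;\beta}_x(T)=\frac{\int_T w_x\,d\mu}{\int_\Y w_x\,d\mu},
\qquad\text{where } w_x(y)=e^{-\beta\sigma(f(x),y)}.
\end{equation}
It is defined when the denominator is positive and finite for every $x$.
\end{definition}

Its privacy guarantee is due to McSherry and Talwar~\cite{MT07}. The
Appendix recalls their three-line argument.

\begin{theorem}\label{thm:exp}
If $f$ is $1$-Lipschitz, then $\C^{\mu;\beta}$ achieves
$2\beta$-differential privacy whenever it is defined.
\end{theorem}

\section{A direct proof of the topological criterion}

Blum, Ligett and Roth~\cite{BLR08} found that even interval queries on a
continuous domain admit no private and useful release. Kleinberg and Ligett
introduced the next two notions in order to identify the obstruction in
general.

\begin{definition}
The function $f$ is \emph{privacy-compatible} if, for all $\gamma,\delta>0$,
some mechanism achieves both $(\gamma,\delta)$-utility and
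$\eps$-differential privacy for some finite $\eps>0$.
\end{definition}

\begin{definition}
A \emph{uniformly positive measure} on $f(\X)$ is a probability measure
$\mu$ on $f(\X)$ such that $\inf_{x\in\X}\mu(B(f(x),r))>0$ for each $r>0$.
\end{definition}

\begin{example}
Masses $1/2,1/4,\ldots$ placed along an enumeration of the rationals in
$[0,1]$ form a uniformly positive measure on $[0,1]$, since for each $r$
some initial segment of the enumeration meets every ball of radius $r$. The
same masses placed on the positive integers do not form a uniformly
positive measure on that space.
\end{example}

The hypothesis below covers every Lipschitz function on a bounded space,
after rescaling the two metrics. In the proof we take for granted that
compactness and sequential compactness agree for metric spaces.

\begin{theorem}[Kleinberg and Ligett~\cite{KL10}]\label{thm:main}
Suppose that $\sigma(f(x),f(z))\le\rho(x,z)\le1$ for all $x,z\in\X$. Then
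these four conditions are equivalent:
\begin{enumerate}
\item $f$ is privacy-compatible;
\item for all $\gamma,\delta>0$, some conventional exponential mechanism
achieves $(\gamma,\delta)$-utility;
\item $f(\X)$ carries a uniformly positive measure;
\item the completion $K$ of $(f(\X),\sigma)$ is compact.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(2) $\Rightarrow$ (1)}
This follows from Theorem~\ref{thm:exp}.

\medskip
\textbf{(3) $\Rightarrow$ (2)}
Let $\mu$ be uniformly positive and put $m=\inf_x\mu(B(f(x),\gamma/2))>0$.
The denominator in~\eqref{eq:exp} lies between $me^{-\beta\gamma/2}$ and
$1$, while $w_x\le e^{-\beta\gamma}$ outside $B(f(x),\gamma)$. So for every
$x$, the mechanism misses $B(f(x),\gamma)$ with probability at most
$e^{-\beta\gamma/2}/m$, which is below $\delta$ for large $\beta$.

\medskip
\textbf{(4) $\Rightarrow$ (3)}
Take any sequence $q_1,q_2,\ldots$ in $f(\X)$ that is dense in $K$. (One
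exists: for each $k$, finitely many open $1/k$-balls centered in $f(\X)$
cover $K$.) Let $\mu(T)=\sum_{n:\,q_n\in T}2^{-n}$. Given $r>0$, the open
$r$-balls about the $q_n$ cover $K$, so the first $N$ of them do, for some
$N$. Every $B(f(x),r)$ then contains one of $q_1,\ldots,q_N$ and has measure
at least $2^{-N}$.

\medskip
\textbf{(1) $\Rightarrow$ (4)}
Let $r>0$ and $x_1,x_2,\ldots\in\X$, and write $B_n=B(f(x_n),r)$. Choose
$\M$ with $(r,1/2)$-utility and $\eps$-differential privacy. Since
$\rho\le1$,
\begin{equation}\label{eq:mass}
\M_{x_1}(B_n)\ \ge\ e^{-\eps}\M_{x_n}(B_n)\ \ge\ e^{-\eps}/2
\qquad\text{for every } n.
\end{equation}
The sets $\bigcup_{n\ge N}B_n$ decrease with $N$ and have
$\M_{x_1}$-probability at least $e^{-\eps}/2$, so their intersection does
too. A point $y$ of that intersection lies in $B_n$ for infinitely many
$n$, and for these $n$ we have $f(x_n)\in B(y,r)$. Thus \emph{every sequence
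in $f(\X)$ has a subsequence of diameter at most $2r$.}

Apply this with $r=1,\frac12,\frac13,\ldots$, each time to the preceding
subsequence. The diagonal subsequence has diameter at most $2/k$ from its
$k$th term on, so it is Cauchy and converges in $K$. Finally, an arbitrary
sequence $(p_n)$ in $K$ has $p_n$ within $1/n$ of some $f(x_n)$, so it also
has a convergent subsequence. Hence $K$ is compact.
\end{proof}

\begin{remark}
The measure in (4) $\Rightarrow$ (3) does not depend on $\gamma$ or
$\delta$. We therefore also recover the conclusion of~\cite{KL10} that one
base measure serves for all levels of utility. Any dense sequence supplies
such a measure.
\end{remark}

\begin{remark}
The main saving is in (1) $\Rightarrow$ (4). The argument of~\cite{KL10},
counting the topological theorem in its appendix, has four stages. Privacy
rules out infinite families of disjoint balls of a fixed radius; a maximal
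disjoint family becomes a finite cover when its radii are doubled; the
pigeonhole principle on that cover gives a subsequence of small diameter;
and iteration gives a Cauchy subsequence. Here one decreasing intersection
replaces the first three stages, so neither packings nor the
total-boundedness criterion for compactness is needed.

The closest later results that we know of also go through packings. Bun and
Steinke~\cite[Section~7]{BS16} and Boedihardjo, Strohmer and
Vershynin~\cite[Fact~2.1, Theorem~3.1, Lemma~4.1]{BSV24} pair a packing
lower bound, in the style of Hardt and Talwar~\cite{HT10}, with an
exponential mechanism on a net; see also~\cite[Proposition~8.1]{BSV22}. They
obtain quantitative bounds, which Theorem~\ref{thm:main} does not ask for
and our compactness argument does not give. Outside privacy, Athreya,
L\"ohr and Winter~\cite[Lemma~3.4]{ALW16} prove a form of
(3) $\Leftrightarrow$ (4) for the support of a given finite measure, again
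reaching compactness from a packing by way of a cover.
\end{remark}

\begin{remark}
The cycle of implications, the estimate in (3) $\Rightarrow$ (2) and the
comparison with a fixed input in~\eqref{eq:mass} come from~\cite{KL10}.
Geometric weights on a dense sequence are the folklore way to build a
measure of full support; they streamline the mixture of uniform measures on
nets used in~\cite{KL10}. The diagonal argument is classical. So is the
decreasing-intersection step, which is the proof of the reverse Fatou
inequality for events. What this note contributes is the use of that step
in place of packing and covering.
\end{remark}

\begin{thebibliography}{9}

\bibitem{ALW16}
S.~Athreya, W.~L\"ohr, and A.~Winter.
The gap between Gromov-vague and Gromov--Hausdorff-vague topology.
\emph{Stochastic Process. Appl.}, 126(9):2527--2553, 2016. arXiv:1407.6309.

\bibitem{BLR08}
A.~Blum, K.~Ligett, and A.~Roth.
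A learning theory approach to non-interactive database privacy.
In \emph{STOC}, 2008.

\bibitem{BSV22}
M.~Boedihardjo, T.~Strohmer, and R.~Vershynin.
Private measures, random walks, and synthetic data.
arXiv:2204.09167, 2022.

\bibitem{BSV24}
M.~Boedihardjo, T.~Strohmer, and R.~Vershynin.
Metric geometry of the privacy-utility tradeoff.
arXiv:2405.00329, 2024.

\bibitem{BS16}
M.~Bun and T.~Steinke.
Concentrated differential privacy: simplifications, extensions, and lower
bounds. arXiv:1605.02065, 2016.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{HT10}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
In \emph{STOC}, 2010. arXiv:0907.3754.

\bibitem{KL10}
R.~Kleinberg and K.~Ligett.
Privacy-compatibility for general utility metrics.
arXiv:1010.2705, 2010.

\bibitem{MT07}
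F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Since $|\sigma(f(x),y)-\sigma(f(z),y)|\le\sigma(f(x),f(z))\le\rho(x,z)$, the
weights $w_x$ and $w_z$ are everywhere within a factor $e^{\beta\rho(x,z)}$
of each other. So are the two numerators in~\eqref{eq:exp}, and so are the
two denominators. The quotients are therefore within a factor
$e^{2\beta\rho(x,z)}$.
\end{proof}

\end{document}
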